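# HOW FLAT CAN THE PENALTY FUNCTION OF THE MULTIPLIERS EMBEDDING BE?

Claude

*Autonomous unpublished manuscript*

The multipliers embedding of Bouza Allende and Guddat turns inequalities into equations by means of a $C^\infty$ penalty function $\chi$. We ask for which $\chi$ its multiplier estimates converge as $t\to1$. We consider convex $C^3$ programs that have a Lagrange multiplier and whose solutions lie inside the ball used by the embedding. Among the functions whose square has positive second derivative just left of $0$, we characterize those that give convergence for all such programs. For $\chi(u)=\exp(-|u|^{-b})$, $u<0$, the condition is $b\le1$, so the original choice $e^{1/u}$ lies exactly on the threshold. The limit is a multiplier whose inequality part has least $\ell_1$-norm. Among these it maximizes the entropy if $b<1$, and the entropy plus a curvature term if $b=1$. For $b>1$, any continuum in the open simplex can be the cluster set of the estimates.

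*Keywords:* multipliers embedding, flat penalty function, dual convergence, entropy

*Classification:* 90C31, 90C25, 49M30

## 1. INTRODUCTION

We work with the program

$$(P)\qquad \min\{f(x)\mid x\in\mathbb R^n,\ h_i(x)=0,\ i=1,\dots,m,\ \ g_j(x)\ge0,\ j=1,\dots,s\}.$$

Let $\chi\in C^\infty(\mathbb R)$ be non-negative and vanish exactly on $[0,\infty)$. Put $C=(h_1,\dots,h_m,\chi(g_1),\dots,\chi(g_s))$ and fix $p>0$. Continuing the work of Dentcheva et al. [8], Bouza Allende and Guddat [6] embed $P$ into the following family, in the variable $y=(x,\lambda,\mu,v,w)$:

$$(P_M(t))\qquad
\begin{aligned}
\min\ \ & t\big[f(x)-(\lambda,\mu)^TC(x)\big]+(1-t)\big[\|x\|^2-\|\lambda\|^2-\|\mu\|^2\big]+\|v\|^2+\|w\|^2\\
\text{s.t. }\ & tC(x)+(1-t)(v,w)=0,\qquad \|y\|^2\le p .
\end{aligned}$$

The function $\chi$ keeps the data smooth enough for the singularity theory of Jongen, Jonker and Twilt [13]. The choices suggested in [6] are $e^{1/u}$ and $-ue^{1/u}$ for $u<0$, and the regularity of $P_M(t)$ for $t<1$ is studied there.

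The multipliers method, on which the embedding is modelled, has a well-known property. For a convex program with a Karush–Kuhn–Tucker pair, its dual iterates converge even if the multiplier is not unique, see Rockafellar [15]. Does the embedding inherit this property, and does the choice of $\chi$ matter?

For convex programs the variables $(\lambda,\mu)$ themselves tend to zero along the branch of critical points inside the ball. The multiplier estimates of $P$ are the rescaled quantities

$$\nu_i(t)=\frac{5-t}{1-t}\,\lambda_i(t),\qquad \eta_j(t)=\frac{5-t}{1-t}\,\mu_j(t)\,\chi'\big(g_j(x(t))\big).\tag{1}$$

We answer the question for a class $\mathcal C$ of convex $C^3$ programs and for *admissible* $\chi$, meaning that $(\chi^2)''>0$ just left of $0$. Both notions are defined in Section 2. The class $\mathcal C$ requires a multiplier, but no Slater condition, second order condition or uniqueness.

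Theorems 4.3 and 4.4 give a necessary and sufficient condition on $\chi$ for (1) to converge for every $P\in\mathcal C$. If $\chi$ does not oscillate, for instance if it is given by an exp-log formula, the condition is

$$\kappa:=2\lim_{u\uparrow0}u\log\chi(u)<\infty .$$

Thus $\chi$ may be as flat as $e^{\mathrm{const}/u}$ and no flatter. Both functions of [6] have $\kappa=2$, whereas the equally standard function $e^{-1/u^2}$ fails. The limit of (1) maximizes

$$\kappa\,Q(\nu,\eta)-\sum_j\eta_j\log\eta_j$$

over the multipliers for which $\sum_j\eta_j$ is least. The term $Q$ is computed from the Hessian of the Lagrangian on the solution set. Theorem 4.9 describes how badly convergence can fail. It also shows that the estimates may converge while $x(t)$ does not.

The closest earlier results concern penalties obtained by rescaling the argument of a fixed function. Cominetti and San Martín [7] showed that the exponential penalty selects the multiplier of maximal entropy in linear programming. Auslender, Cominetti and Haddou [2] treated general families of this kind. Alvarez, Carrasco and Champion [1] proved dual convergence for convex programs under the Slater condition, taking primal convergence for granted. In these results the limit is determined by the penalty and the set of multipliers. Here the argument of $\chi$ is not rescaled, and at the threshold the limit also depends on second derivatives of the data. We know of no earlier result on this dependence or on the threshold.

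Non-convergent primal paths for smooth convex data were constructed by Gilbert, Gonzaga and Karas [9] and by Bolte and Pauwels [4]. For non-convergence of entropic selection in optimal transport, see Gwóźdź [10]. Alternating between scales, as we do in our counterexamples, is a common device in such constructions.

Section 2 fixes the notation. Section 3 describes the critical points of $P_M(t)$ near $t=1$ and gives an example. Section 4 contains the main theorems. The genericity theorems of [6] are not used.

## 2. PRELIMINARY ASPECTS AND NOTATIONS

### Notations

We put $c_j=-g_j$, $\pi=(\nu,\eta)$, $J_0(x)=\{j\mid c_j(x)=0\}$ and

$$L(x,\pi)=f(x)-\nu^Th(x)+\eta^Tc(x).$$

We set $0\log 0=0$. The relation $A\sim B$ means $A/B\to1$, and $A\asymp B$ means that $A/B$ stays between two positive constants. A continuum is a non-empty compact connected set.

Generalized critical (g.c.) points and points of Type 1 are defined in [6, 13]. We need them only where no inequality is active and the equations have independent gradients. There they are the critical, respectively non-degenerate critical, points of the objective on the feasible manifold.

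### Convex programs

We write $P\in\mathcal C$ if the following hold:

- $f,c_1,\dots,c_s$ are convex and $C^3$ on $\mathbb R^n$, and the $h_i$ are affine with linearly independent gradients;
- the solution set $S$ is non-empty and contained in $\{\|x\|^2<p\}$;
- the set $\Lambda$ of Lagrange multipliers is non-empty.

Let $f^*$ be the optimal value. The polyhedron $\Lambda$ is the same at all points of $S$, and for $\pi\in\Lambda$ the function $L(\cdot,\pi)$ attains its minimum $f^*$ at each of them. On $\Lambda$, $\eta$ determines $\nu$. Define

$$\gamma=\min_{\pi\in\Lambda}\sum_j\eta_j,\qquad \Lambda_1=\Big\{\pi\in\Lambda\ \Big|\ \sum_j\eta_j=\gamma\Big\}.$$

For $x\in S$ let

$$D(x)=\big\{d\ \big|\ \nabla h_i^Td=0\ \ \forall i,\quad \nabla c_j(x)^Td\le1\ \ \forall j\in J_0(x),\quad \nabla f(x)^Td\le-\gamma\big\}.$$

By linear programming duality, the minimum of $\nabla f(x)^Td$ under the first two groups of constraints is $-\gamma$. So $D(x)$ is non-empty, and $\nabla f(x)^Td=-\gamma$ on it. The curvature term is

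$$Q(\pi)=\inf\big\{\tfrac12\,d^T\nabla_x^2L(x,\pi)\,d\ \big|\ x\in S,\ d\in D(x)\big\},\qquad\pi\in\Lambda_1 .\tag{2}$$

It is finite and non-negative. It is concave, being an infimum of affine functions of $\pi$. Quadratic subproblems of this form are familiar from sensitivity analysis [5].

We use Hoffman's lemma [12]: the distance to a non-empty polyhedron is at most a constant times the violation of its defining linear equations and inequalities.

### Penalty functions

Put $\psi(r)=\chi(-r)^2$. We call $\chi$ *admissible* if $\psi''>0$ on some interval $(0,r_0]$, and we assume this from now on. We replace $\psi$ on $[r_0/2,\infty)$ by a smooth continuation with $\psi''>0$ and $\psi'\to\infty$. Proposition 3.1 shows that this is harmless near $t=1$.

Let $U$ be the inverse of $\psi'$ on $[0,\infty)$. For $\sigma>0$ put

$$\varepsilon=U(\sigma),\qquad a=a(\sigma)=U(e\sigma)-U(\sigma).$$

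All derivatives of $\psi$ vanish at $0$. Hence

$$U(\sigma)/\sigma^\delta\to\infty\quad\text{as }\sigma\downarrow0,\text{ for every }\delta>0.\tag{3}$$

### Two constructions

Fix $\vartheta,\beta\in C^\infty(\mathbb R)$, both zero on $(-\infty,0]$. We require $\vartheta''>0$ on $(0,\infty)$. We require $\beta$ to be non-decreasing, positive on $(0,\infty)$ and equal to $1$ on $[1,\infty)$.

**Lemma 2.1.**

(a) Let $q$ be a positive definite quadratic form, and let $\varphi$ be convex and $C^\infty$ near $E=\{q\le1\}$. Let $\zeta$ be a smooth cut-off function, equal to $1$ near $E$ and supported in the domain of $\varphi$. For large $B$, the function $\zeta\varphi+B\vartheta(q-1)$ is convex on $\mathbb R^n$ and equals $\varphi$ on $E$.

(b) For every continuum $K\subset\mathbb R^N$ there is a $C^\infty$ curve $\omega:\mathbb R\to\operatorname{conv}K$, with bounded derivatives of every order, whose cluster set at $+\infty$ is $K$.

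**Proof.** (a) The Hessian of $\vartheta(q-1)$ is positive semidefinite everywhere and positive definite outside $E$. The Hessian of $\zeta\varphi$ is positive semidefinite outside a compact set disjoint from $E$.

(b) Since $K$ is compact and connected, it contains finite $1/k$-dense chains with steps at most $1/k$ and with any prescribed first point. Concatenating them gives points $z^l\in K$ such that $z^{l+1}-z^l\to0$ and every tail is dense in $K$. Take $\omega(\xi)=z^0+\sum_{l\ge0}\beta(\xi-l)(z^{l+1}-z^l)$. $\square$

## 3. THE EMBEDDING NEAR $t=1$

For $0<t<1$ put

$$\tau=\frac{1-t}{t},\qquad \sigma=\frac{4(1-t)^2}{t(5-t)},\qquad
F_t(x)=f(x)+\tau\|x\|^2+\frac1\sigma\Big(\|h(x)\|^2+\sum_j\psi(c_j(x))\Big).$$

As $t\uparrow1$, $\sigma$ decreases continuously to $0$ and $\tau\sim\sqrt\sigma$. For $P\in\mathcal C$ the function $F_t$ is strongly convex. Its minimizer $x(t)$ depends continuously on $t$.

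**Proposition 3.1.** Let $P\in\mathcal C$.

(a) For $t<1$ close to $1$, $P_M(t)$ has exactly one g.c. point with $\|y\|^2<p$. It is of Type 1 and its $x$-component is $x(t)$.

(b) As $t\uparrow1$, $\operatorname{dist}(x(t),S)\to0$ and $(\lambda,\mu,v,w)(t)\to0$.

(c) The estimates $\pi(t)=(\nu(t),\eta(t))$ of (1) satisfy

$$\nu(t)=-\frac2\sigma h(x(t)),\qquad \eta_j(t)=\frac1\sigma\psi'(c_j(x(t))),\qquad \nabla_xL(x(t),\pi(t))+2\tau x(t)=0.\tag{4}$$

All their cluster points belong to $\Lambda$.

**Proof.** Fix $x^0\in S$. Then $F_t(x(t))\le F_t(x^0)\le f^*+\tau p$. If a bounded sequence satisfies $F_{t_k}(x^k)\le f^*+\tau p$ with $t_k\to1$, then its cluster points are feasible and optimal.

Suppose that $\operatorname{dist}(x(t_k),S)\ge\delta>0$ with $t_k\to1$. The points of the segments $[x^0,x(t_k)]$ at distance $\delta$ from $S$ form such a sequence, by convexity of $F_t$. This is a contradiction. So $\operatorname{dist}(x(t),S)\to0$, and consequently $f(x(t))\to f^*$ and $\|C(x(t))\|^2/\sigma\to0$.

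The equations of $P_M(t)$ have independent gradients and give $(v,w)=-\frac{t}{1-t}C(x)$. After this substitution, stationarity in $(\lambda,\mu)$ gives $(\lambda,\mu)=-\frac{t}{2(1-t)}C(x)$. Substituting again leaves $tF_t(x)$, with the unmodified $\psi$.

A feasible point satisfies $\|x\|^2\le p$ and $\|C(x)\|\le\tau\sqrt p$. For $t$ close to $1$ this forces $c_j(x)<r_0/2$, so the modification of $\psi$ is not seen. Hence a g.c. point with $\|y\|^2<p$ has $x=x(t)$.

Conversely, $x(t)$ and the two substitutions define a point with $(\lambda,\mu,v,w)\to0$. For $t$ close to $1$ it lies in the open ball and is a g.c. point. The Hessian in $(x,\lambda,\mu)$ has the block $-2(1-t)I$, whose Schur complement is $t\nabla^2F_t\succ0$. So the point is of Type 1. This proves (a) and (b).

Formula (4) follows from the value of $(\lambda,\mu)$ and from $\nabla F_t(x(t))=0$. It passes to the limit. Complementarity holds in the limit because $\eta_j(t)=0$ whenever $c_j(x(t))\le0$. $\square$

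We shall often use the following consequence of (4):

$$\text{for }\xi>0,\quad \eta_j(t)-\xi\ \text{ and }\ c_j(x(t))-U(\sigma\xi)\ \text{ have the same sign.}\tag{5}$$

**Remark 3.2.** If $\chi^2$ is convex on all of $\mathbb R$, the same computation applies for every $t\in(0,1)$, and $y(t)\to0$ as $t\downarrow0$. For large $p$, the branch above is then the end of the curve that starts at the evident solution $y=0$ of $P_M(0)$.

**Example 3.3.** For $\theta\ge0$ consider

$$\min\{-x\mid x+\theta x^2\le0,\ \ x\le0\}.\tag{6}$$

Here $S=\{0\}$ and $\Lambda=\Lambda_1=\{\eta\ge0\mid\eta_1+\eta_2=1\}$, whatever $\theta$ is. Take $\chi(u)=e^{1/u}$. Then $\psi'(r)=2r^{-2}e^{-2/r}$, and $x=x(t)$ tends to $0$ from the right. So

$$\frac{\eta_1(t)}{\eta_2(t)}=\frac{\psi'(x+\theta x^2)}{\psi'(x)}=\frac{e^{2\theta/(1+\theta x)}}{(1+\theta x)^2}\longrightarrow e^{2\theta}.$$

The limit therefore depends on the curvature of a constraint. Since $Q(\eta)=\theta\eta_1$, it is the maximizer of $2Q(\eta)-\sum_j\eta_j\log\eta_j$.

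## 4. MAIN RESULTS

The relevant properties of $\chi$ are the following two, with limits as $\sigma\downarrow0$.

**(B1)** $\big(U(\sigma\xi)-U(\sigma)\big)/a(\sigma)\to\log\xi$ for every $\xi>0$.

**(B2)** $U(\sigma)^2/a(\sigma)$ has a finite limit $\kappa$.

Property (B1) says that $U$ belongs to de Haan's class $\Pi$, see [3, Ch. 3]. By (5), the constraints with positive multipliers are violated by about $\varepsilon$, and a change of order $a$ in a violation changes the corresponding multiplier by a constant factor. Curvature changes the violations by amounts of order $\varepsilon^2$. Property (B2) compares these two scales.

We need two lemmas. The first consists of standard estimates from regular variation. Put $I_\sigma(\eta)=\int_0^\eta U(\sigma\xi)\,d\xi$ for $\eta\ge0$.

**Lemma 4.1.** Assume (B1). As $\sigma\downarrow0$:

(a) the convergence in (B1) is locally uniform on $(0,\infty)$, $a=o(\varepsilon)$ and $\sqrt\sigma=o(a)$;

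(b) $I_\sigma(\eta)=\varepsilon\eta+a\,(\eta\log\eta-\eta+o(1))$, uniformly on bounded subsets of $[0,\infty)$;

(c) $I_\sigma(\eta)\ge\varepsilon\eta-2a$ for all $\eta\ge0$, if $\sigma$ is small.

**Proof.** Local uniformity follows from the monotonicity of $U$. For each $\xi<1$ we have $\varepsilon\ge U(\sigma)-U(\sigma\xi)\sim a\log(1/\xi)$, so $a=o(\varepsilon)$.

Taking $\xi=1/e$ in (B1) gives $e^{-1/4}\le a(\sigma/e)/a(\sigma)\le e^{1/4}$ for small $\sigma$. Iterating the left inequality gives $a\ge\mathrm{const}\cdot\sigma^{1/4}$, which completes (a). Iterating the right one gives, for $e^{-k}\le\xi<e^{1-k}$ and $k\ge1$,

$$0\le U(\sigma)-U(\sigma\xi)\le\sum_{i=1}^k a(\sigma e^{-i})\le \mathrm{const}\cdot a\,\xi^{-1/4}.$$

Now (b) follows by dominated convergence. Finally, $I_\sigma(\eta)-\varepsilon\eta$ is minimal at $\eta=1$, so (c) follows from (b). $\square$

The second lemma replaces a second order sufficient condition. Its error is relative to $d^THd$, which may be much smaller than $\|d\|^2$, so it does not follow from Taylor's formula alone. It is close in spirit to Kiselman's work on shadows of convex bodies [14]. The proof uses the argument behind Glaeser's inequality for non-negative functions.

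**Lemma 4.2.** Let $\varphi$ be convex and $C^3$ on $\mathbb R^n$, with $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $H=\nabla^2\varphi(0)$. There is a constant $B$ such that

$$\varphi(d)\ge\big(1-B\sqrt{\|d\|}\big)\,\tfrac12d^THd\qquad\text{for }\|d\|\le1 .$$

**Proof.** Let $M$ bound the third derivative of $\varphi$ on the ball of radius $2$. Fix $d$ with $0<\|d\|\le1$, and let $\bar d$ be its orthogonal projection onto the range of $H$. Put $q=d^THd$. Then $q=\bar d^TH\bar d=\bar d^THd$ and $\|\bar d\|^2\le B_0q$, where $B_0$ depends only on $H$.

By convexity,

$$\Delta(z)=\varphi(z+d)-\varphi(z)-\nabla\varphi(z)^Td\ge0 .$$

We have $\Delta(0)=\varphi(d)$ and $\nabla\Delta(0)=\nabla\varphi(d)-Hd=:\rho$. Also $\|\nabla^2\Delta(z)\|\le2M\|d\|$ for $\|z\|\le1$. Taylor's formula for $\Delta$ at the point $z=\bar d/\sqrt{\|d\|}$ gives

$$-\rho^T\bar d\le\sqrt{\|d\|}\,\big(\varphi(d)+M\|\bar d\|^2\big).$$

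The segment from $d$ to $d-\bar d$ lies in the ball of radius $\|d\|$. Expanding $\varphi$ at $d$ therefore gives

$$0\le\varphi(d-\bar d)\le\varphi(d)-(q+\rho^T\bar d)+\tfrac12q+\tfrac12M\|d\|\,\|\bar d\|^2 .$$

Together these inequalities yield $(1+\sqrt{\|d\|})\,\varphi(d)\ge\frac12q-2MB_0\sqrt{\|d\|}\,q$, which proves the claim. $\square$

**Theorem 4.3. (Selection Theorem)** Let $\chi$ be admissible and satisfy (B1) and (B2). For every $P\in\mathcal C$, as $t\uparrow1$, the estimate $\pi(t)$ converges to the unique solution of

$$\max\Big\{\kappa\,Q(\pi)-\sum_{j=1}^s\eta_j\log\eta_j\ \Big|\ \pi\in\Lambda_1\Big\}.\tag{7}$$

**Proof.** Put $\mathcal E(\eta)=\sum_j(\eta_j-\eta_j\log\eta_j)$. On $\Lambda_1$, the objective of (7) equals $\kappa Q+\mathcal E-\gamma$. It is strictly concave in $\eta$, and $\eta$ determines $\nu$. So (7) has at most one solution.

For $\eta\ge0$ define

$$K_t(x,\pi)=L(x,\pi)+\tau\|x\|^2-\frac\sigma4\|\nu\|^2-\sum_jI_\sigma(\eta_j).$$

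Young's inequality gives $K_t(x(t),\pi)\le F_t(x(t))$, with equality at $\pi=\pi(t)$ by (4). Again by (4), $x(t)$ minimizes the convex function $K_t(\cdot,\pi(t))$. Thus

$$K_t(x(t),\pi)\le F_t(x(t))\le K_t(x,\pi(t))\qquad\text{for all }x\text{ and all }\pi\text{ with }\eta\ge0 .\tag{8}$$

By Lemma 4.1(a), both $\tau$ and $\sigma$ are $o(a)$.

*Step 1: the cluster points lie in $\Lambda_1$.* Use (8) with $\pi\in\Lambda_1$ and $x\in S$. We have $L(x(t),\pi)\ge f^*\ge L(x,\pi(t))$. Lemma 4.1(b),(c) then give

$$f^*-\gamma\varepsilon-O(a)\le f^*-\varepsilon\sum_j\eta_j(t)+O(a).$$

Hence $\limsup\sum_j\eta_j(t)\le\gamma$. By (4) and the independence of the $\nabla h_i$, $\nu(t)$ is bounded too. By Proposition 3.1(c), all cluster points of $\pi(t)$ lie in $\Lambda_1$.

From now on $t$ runs through a sequence along which $(x(t),\pi(t))\to(\bar x,\bar\pi)\in S\times\Lambda_1$. Put

$$V_t=\big(F_t(x(t))-f^*+\gamma\varepsilon\big)/a .$$

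*Step 2: an upper bound.* Fix $x\in S$ and $d\in D(x)$. Then $h(x+\varepsilon d)=0$, so (8) and Lemma 4.1(b) give

$$F_t(x(t))\le f(x+\varepsilon d)+\sum_j\eta_j(t)\big[c_j(x+\varepsilon d)-\varepsilon\big]+a\big(\mathcal E(\bar\eta)+o(1)\big).$$

For small $\varepsilon$ we have $c_j(x)+\varepsilon\nabla c_j(x)^Td-\varepsilon\le0$ for every $j$, active or not. By Taylor's formula, the right-hand side is at most

$$f^*-\gamma\varepsilon+\tfrac12\varepsilon^2d^T\nabla_x^2L(x,\bar\pi)d+o(\varepsilon^2)+a\big(\mathcal E(\bar\eta)+o(1)\big).$$

Divide by $a$, use (B2), and take the infimum over $(x,d)$. This gives

$$\limsup V_t\le\kappa Q(\bar\pi)+\mathcal E(\bar\eta).\tag{9}$$

*Step 3: a lower bound.* Put $d_t=(x(t)-\bar x)/\varepsilon$. This sequence may be unbounded. However, convexity, (4), Lemma 4.1(a) and (9) give

$$\begin{aligned}
\nabla h_i^Td_t&=-\sigma\nu_i(t)/(2\varepsilon)\to0,\\
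\nabla c_j(\bar x)^Td_t&\le c_j(x(t))/\varepsilon\le U(\sigma\eta_j(t))/\varepsilon\le1+o(1),\qquad j\in J_0(\bar x),\\
\nabla f(\bar x)^Td_t&\le\big(F_t(x(t))-f^*\big)/\varepsilon\le-\gamma+o(1).
\end{aligned}$$

By Hoffman's lemma, $\operatorname{dist}(d_t,D(\bar x))\to0$.

Fix any $\pi\in\Lambda_1$ and let $H=\nabla_x^2L(\bar x,\pi)$. By (2) and the triangle inequality, $\|H^{1/2}d_t\|\ge\sqrt{2Q(\pi)}-o(1)$. Apply Lemma 4.2 to $L(\bar x+\cdot,\pi)-f^*$. Since $\varepsilon d_t\to0$, we obtain

$$L(x(t),\pi)\ge f^*+\varepsilon^2\big(Q(\pi)-o(1)\big).$$

The left inequality in (8), Lemma 4.1(b) and (B2) now give

$$\liminf V_t\ge\kappa Q(\pi)+\mathcal E(\eta).\tag{10}$$

By (9) and (10), $\bar\pi$ solves (7). So the bounded curve $\pi(t)$ has exactly one cluster point. $\square$

Next we show that neither hypothesis can be weakened.

**Theorem 4.4. (Converse Theorem)** Let $\chi$ be admissible. Suppose that $\pi(t)$ converges for every $P\in\mathcal C$ with $C^\infty$ data, $m=0$, $n\le2$, $s\le3$, $S=\{0\}$ and a strictly feasible point. Then (B1) and (B2) hold.

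The proof takes three lemmas. The first shows that linear programs already force (B1).

**Lemma 4.5.** Under the hypothesis of Theorem 4.4, (B1) holds.

**Proof.** Fix $\theta\in(0,1)$. For $\xi\in(0,\infty)^3$ put

$$\begin{aligned}
A_\xi(\sigma)&=\theta U(\sigma\xi_1)+(1-\theta)U(\sigma\xi_2)-U(\sigma\xi_3),\\
l(\xi)&=\theta\log\xi_1+(1-\theta)\log\xi_2-\log\xi_3 .
\end{aligned}$$

*Step 1: if $l(\xi)\ne0$, then $A_\xi(\sigma)$ has the sign of $l(\xi)$ for some arbitrarily small $\sigma$.* After rescaling $\sigma$ we may assume $\xi_3=1$. Fix $\sigma_0>0$ and put $B=\max\{\xi_1,\xi_2,1\}$.

Let $l(\xi)>0$. For small $\delta>0$, the function $U(\sigma)-\delta\log\sigma$ is smaller at $\sigma_0/2$ than anywhere on $[\sigma_0,B\sigma_0]$. It tends to $+\infty$ at $0$. So its minimum on $(0,B\sigma_0]$ is attained at some $\sigma<\sigma_0$. At this point $A_\xi(\sigma)\ge\delta\, l(\xi)>0$.

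Let $l(\xi)<0$. Choose $\delta>0$ with $\theta\xi_1^\delta+(1-\theta)\xi_2^\delta<1$. Then choose $M>0$ with $U(\sigma)\le M\sigma^\delta$ on $[\sigma_0,B\sigma_0]$. By (3), $U(\sigma)-M\sigma^\delta$ attains a positive maximum on $[0,B\sigma_0]$ at some $\sigma\in(0,\sigma_0)$. At this point $A_\xi(\sigma)\le M\sigma^\delta(\theta\xi_1^\delta+(1-\theta)\xi_2^\delta-1)<0$.

*Step 2: the same holds for all small $\sigma$.* Suppose not. Apply Step 1 to a small perturbation of $\xi$ in the direction $\pm(-1,-1,1)$. We obtain positive vectors $\xi^-$ and $\xi^+=\xi^-+\delta(-1,-1,1)$, with $\delta>0$, such that each of the inequalities $A_{\xi^+}(\sigma)\ge0$ and $A_{\xi^-}(\sigma)\le0$ holds for some arbitrarily small $\sigma$.

Put $T\xi=(\xi_1+\theta\xi_3,\ \xi_2+(1-\theta)\xi_3)$. Choose $k\in\mathbb R^2$ with $T\xi^+<k<T\xi^-$ componentwise, and consider

$$\min\{-k^Tx\mid x_1\le0,\ \ x_2\le0,\ \ \theta x_1+(1-\theta)x_2\le0\}.$$

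By (4), $T\eta(t)\to k$. So $T\xi^+<T\eta(t)<T\xi^-$ for $t$ close to $1$.

Suppose that $A_{\xi^+}(\sigma)\ge0$ and $\eta_3\le\xi_3^+$. Then $\eta_i>\xi_i^+$ for $i=1,2$, so $x_i>U(\sigma\xi_i^+)$ by (5). Hence $c_3(x)>U(\sigma\xi_3^+)$, which contradicts (5). Thus $A_{\xi^+}(\sigma)\ge0$ implies $\eta_3>\xi_3^+$. In the same way, $A_{\xi^-}(\sigma)\le0$ implies $\eta_3<\xi_3^-$. Since $\xi_3^-<\xi_3^+$, the estimate $\eta_3(t)$ does not converge, contrary to the hypothesis.

*Step 3.* Let $\xi_2<\xi_3<\xi_1$. Since $\theta$ was arbitrary, Step 2 says that

$$\frac{U(\sigma\xi_3)-U(\sigma\xi_2)}{U(\sigma\xi_1)-U(\sigma\xi_2)}\longrightarrow\frac{\log(\xi_3/\xi_2)}{\log(\xi_1/\xi_2)} .$$

Applying this to $1$, $e$ and any third positive number, suitably ordered, gives (B1). $\square$

The next lemma provides a family of test problems in the variable $x=(x_0,z)\in\mathbb R\times\mathbb R^N$. Let $r_1,\dots,r_s$ be $C^\infty$ and convex near $0$, zero to the left of $0$ and positive to its right. Let $j\mapsto i(j)$ map $\{1,\dots,s\}$ onto $\{1,\dots,N\}$. Near the origin define the convex functions

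$$f=-x_0+\sum_{i=1}^N\Big(\frac{x_0^2}{1+z_i}+\vartheta(-z_i)\Big),\qquad c_j=x_0+r_j(z_{i(j)}).\tag{11}$$

Extend them to the whole space by Lemma 2.1(a). The origin is a strict local minimizer, so $S=\{0\}$. There are strictly feasible points, and $\Lambda$ is the unit simplex.

**Lemma 4.6.** Assume (B1). For problem (11), as $t\uparrow1$, we have $\sum_j\eta_j\to1$ and $x_0\sim\varepsilon$. Moreover, for each $i$, eventually $z_i>0$ and

$$\sum_{j:\,i(j)=i}\eta_j\,r_j'(z_i)\sim\varepsilon^2.\tag{12}$$

**Proof.** We know that $x(t)\to0$. The $x_0$-component of (4) gives $\sum_j\eta_j\to1$. The $z_i$-component reads

$$\sum_{j:\,i(j)=i}\eta_jr_j'(z_i)+2\tau z_i-\vartheta'(-z_i)=\frac{x_0^2}{(1+z_i)^2}.\tag{13}$$

For each $t$ close to $1$, pick $j$ with $\eta_j\in[1/(2s),2]$ and let $i=i(j)$. Then $c_j\sim\varepsilon$ by (5) and Lemma 4.1(a). If $z_i\le0$, then $r_j(z_i)=0$. If $z_i>0$, then $r_j(z_i)\le z_ir_j'(z_i)=o(x_0^2)$ by (13). In either case $x_0\sim c_j\sim\varepsilon$.

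The right-hand side of (13) is therefore positive, which forces $z_i>0$ for every $i$. Finally $\tau=o(\varepsilon^2)$ by (3), and (12) follows. $\square$

**Lemma 4.7.** Assume (B1) and $\varepsilon^2/a\to\infty$. Then there is a problem (11) with $N=1$ and $s=2$ for which $\eta(t)$ does not converge.

**Proof.** Choose $t_k\uparrow1$ so that the values $E_k$ of $\varepsilon^2$ at $t_k$ satisfy $E_{k+1}\le E_k/(k+1)$, and so that $E_k\ge4^ka$ at $t_k$. For $j=1,2$ define $r_j$ by $r_j(0)=0$ and

$$r_j'(z)=\sum_{k\ge1,\ k\equiv j\ (\mathrm{mod}\ 2)}E_k\,\beta(2^kz-1).$$

The series converges uniformly with all its derivatives, so the $r_j$ are as required. Note that $\sum_{l>k}E_l=o(E_k)$.

Let $t=t_k$. Let $j$ be the index with the parity of $k$, and let $j'$ be the other one. We claim that $\eta_{j'}<1/3$ for large $k$. Suppose instead that $\eta_{j'}\ge1/3$ along a subsequence, so that $\eta_j\le2/3+o(1)$.

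On $(-\infty,2^{1-k}]$ we have $r_j'\le(1+o(1))E_k$ and $r_{j'}'=o(E_k)$. So (12) forces $z>2^{1-k}$. It also gives

$$E_{k-1}\,\beta(2^{k-1}z-1)\le r_{j'}'(z)\le4E_k .$$

Since $E_k/E_{k-1}\to0$, it follows that $z=2^{1-k}(1+o(1))$. Therefore

$$r_{j'}(z)\le2^{1-k}o(E_k)+4E_k(z-2^{1-k})=o(2^{-k}E_k),\qquad r_j(z)\ge2^{-k}E_k\int_0^1\beta .$$

Hence $(c_j-c_{j'})/a\to\infty$. But (5) and (B1) give $c_j-c_{j'}\le U(2\sigma)-U(\sigma/3)=O(a)$. This contradiction proves the claim.

So $\liminf\eta_1\le1/3$ and $\liminf\eta_2\le1/3$, while $\eta_1+\eta_2\to1$. Thus $\eta(t)$ has no limit. $\square$

**Proof of Theorem 4.4.** Lemma 4.5 gives (B1). Consider problem (6) with $\theta=1$. By hypothesis $\eta(t)$ tends to some $\bar\eta\in\Lambda$, and $\bar\eta_1\ge1/2$ because $c_1\ge c_2$. By (5), $x+x^2\sim\varepsilon$. Hence $x>0$, $x\sim\varepsilon$ and

$$\frac{\varepsilon^2}a\sim\frac{x^2}{a}=\frac{U(\sigma\eta_1)-U(\sigma\eta_2)}{a}\longrightarrow\log\frac{\bar\eta_1}{\bar\eta_2}\in[0,\infty].$$

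If $\bar\eta_2=0$, the limit is $\infty$ by (B1) and the monotonicity of $U$. Lemma 4.7 excludes this value, so (B2) holds. $\square$

For non-oscillating $\chi$ the criterion takes a simple form. By a Hardy field we mean a field of germs at $0^+$ that is closed under differentiation and contains the constants and the identity. Each element is eventually of constant sign and has a limit in $[-\infty,\infty]$. Germs given by exp-log formulas belong to such a field [11].

**Corollary 4.8.** Suppose that the germ of $r\mapsto\chi(-r)$ belongs to a Hardy field. Then $\chi$ is admissible, (B1) holds, and

$$\lim\varepsilon^2/a=2\lim_{u\uparrow0}u\log\chi(u)\in[0,\infty].$$

Consequently, the estimates (1) converge for every $P\in\mathcal C$ if and only if, for some $B>0$, we have $\chi(u)\ge e^{B/u}$ for all negative $u$ close to $0$.

**Proof.** The sign of $\psi''$ is constant near $0^+$. It is positive because $\psi(0)=\psi'(0)=0<\psi(r)$.

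Let $A=\psi'/\psi''$. If $A(r)\ge\delta r$ near $0$, integration gives $\psi'(r)\ge\mathrm{const}\cdot r^{1/\delta}$, contradicting (3). So $A(r)/r\to0$. Since $A'$ has a limit, this limit is $0$.

The function $W(\xi)=U(e^\xi)$ satisfies $W'=A(W)$. Hence $(\log W')'=A'(W)\to0$ as $\xi\to-\infty$. It follows that $W(\xi+\xi')-W(\xi)=(\xi'+o(1))W'(\xi)$ for each fixed $\xi'$. This is (B1), with $a\sim A(\varepsilon)$.

The limit $\kappa=\lim r^2/A(r)$ exists in $[0,\infty]$. By l'Hôpital's rule, $-r\log\psi'(r)\to\kappa$. For every $\delta\in(0,1)$ we have $\delta r\,\psi'((1-\delta)r)\le\psi(r)\le r\psi'(r)$, so also $-r\log\psi(r)\to\kappa$. This is the stated formula. The last assertion follows from Theorems 4.3 and 4.4. $\square$

Let $\chi_b(u)=\exp(-|u|^{-b})$ for $u<0$. For this function $a\sim\varepsilon^{1+b}/(2b)$. So $\kappa=0$ for $b<1$, $\kappa=2$ for $b=1$, and $\kappa=\infty$ for $b>1$.

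The cluster set of a bounded continuous curve is a continuum. Our last theorem shows that this is essentially the only restriction.

**Theorem 4.9.**

(a) Let $\chi=\chi_b$ with $b>1$, and let $K$ be a continuum in $\{\eta\in\mathbb R^s\mid\eta>0,\ \sum_j\eta_j=1\}$. There is $P\in\mathcal C$, with $C^\infty$ data, a unique solution and a strictly feasible point, such that the cluster set of $\eta(t)$ is $K$.

(b) Let $\chi$ be any admissible function, and let $K$ be a continuum in $\{z\in\mathbb R^N\mid\|z\|^2<p\}$. There is $P\in\mathcal C$ on $\mathbb R\times\mathbb R^N$, with a $C^\infty$ objective and one linear constraint, such that $\eta(t)\to1$ and the cluster set of $x(t)$ is $\{0\}\times K$.

**Proof.** In both parts, let $\omega$ be the curve that Lemma 2.1(b) associates with $K$.

(a) We have $\delta\le\omega_j\le1$ for some $\delta>0$. Put

$$\Omega_j(\xi)=\int_0^\xi\omega_j(-\log u)\,du,\qquad r_j(z)=\exp\big(-1/\Omega_j^{-1}(z)\big)\quad(z>0),$$

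and $r_j(z)=0$ for $z\le0$. Then $\Omega_j^{-1}(z)\asymp z$, and the derivatives of $\Omega_j^{-1}$ grow at most polynomially in $1/z$. So $r_j$ is $C^\infty$. With $\ell=r_j(z)$ we compute

$$r_j'(z)=\frac{\ell\log^2\ell}{\omega_j(\log\log(1/\ell))}.$$

The logarithm of the right-hand side has derivative $1+o(1)$ with respect to $\log\ell$. So $r_j$ is convex near $0$.

Take problem (11) with $N=s$ and $i(j)=j$, and put $\ell_j=r_j(z_j(t))$. By (12),

$$\eta_j\sim\frac{\varepsilon^2}{\ell_j\log^2\ell_j}\;\omega_j\big(\log\log(1/\ell_j)\big).\tag{14}$$

By (5), the index with the largest $\eta_j$ also has the largest $\ell_j$. Since $\ell\log^2\ell$ increases for small $\ell$, (14) gives $\min_j\eta_j\ge(\delta+o(1))\max_j\eta_j$. Thus $\eta_j\asymp1$ for every $j$.

By (5) and (B1), $\ell_j-\ell_1=c_j-c_1=O(\varepsilon^{1+b})$. By (14), $\ell_1\asymp\varepsilon^2/\log^2\varepsilon$. Since $b>1$, we conclude that $\ell_j\sim\ell_1$. Now (14) and $\sum_j\eta_j\to1=\sum_j\omega_j$ give

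$$\eta(t)-\omega\big(\log\log(1/\ell_1(t))\big)\to0 .$$

The argument of $\omega$ is continuous in $t$ and tends to $+\infty$. So the cluster set is $K$.

(b) Since $\psi'$ is flat at $0$, there are $\xi_k>0$ with $\xi_{k+1}\ge\xi_k+1$ and $-\log\psi'(e^{-\xi})\ge4k\xi$ for $\xi\ge\xi_k$. Define $G$ by $G(0)=0$ and $G'(\xi)=\sum_{k\ge1}\beta(\xi-\xi_k)$. Then $G'\to\infty$, $G'=O(\xi)$, and the higher derivatives of $G$ are bounded. Moreover $G(\xi)\le k\xi$ on $[\xi_k,\xi_{k+1}]$, so

$$e^{-G(\xi)}\ge\psi'(e^{-\xi})^{1/4}\qquad\text{for }\xi\ge\xi_1.\tag{15}$$

For $x_0>0$ put

$$\xi=-\log x_0,\qquad \rho=z-\omega(\xi),\qquad\Gamma=-G(\xi)+\|\rho\|^2,\qquad\varphi(x_0,z)=e^\Gamma,$$

and put $\varphi=0$ for $x_0\le0$. For bounded $z$, each derivative of $\varphi$ is $O(e^{-G(\xi)+O(\xi)})$, which tends to $0$ as $x_0\downarrow0$. So $\varphi$ is $C^\infty$.

We check that $\varphi$ is convex for bounded $z$ and small $x_0$. Let dots denote derivatives along a line. Then $\ddot\xi=\dot\xi^2$, $\ddot\rho=-(\omega''+\omega')\dot\xi^2$ and $\dot\Gamma=-G'\dot\xi+2\rho^T\dot\rho$. For large $\xi$,

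$$\ddot\Gamma\ge2\|\dot\rho\|^2-2G'\dot\xi^2\ge2\|\dot\rho\|^2-\frac{4\dot\Gamma^2+16\|\rho\|^2\|\dot\rho\|^2}{G'}\ge-\dot\Gamma^2 .$$

Hence $\ddot\varphi=(\ddot\Gamma+\dot\Gamma^2)\varphi\ge0$.

Choose $R$ with $\max_K\|z\|<R<\sqrt p$. Put $q=x_0^2/\delta^2+\|z\|^2/R^2$ with $\delta$ small. Using Lemma 2.1(a), consider the convex program

$$\min\{-x_0+\zeta\varphi+B\vartheta(q-1)\mid x_0\le0\}.$$

Its solution set is $\{0\}\times\{\|z\|\le R\}$. By (4), $\eta(t)\to1$. So $x_0(t)>0$ and $\psi'(x_0)\sim\sigma$, and (15) gives $\tau=o(\varphi(x(t)))$.

For $t$ close to $1$, the $z$-component of (4) reads

$$\varphi\cdot(z-\omega(\xi))+\big(\tau+BR^{-2}\vartheta'(q-1)\big)z=0 .$$

Thus $z$ lies on the segment $[0,\omega(\xi)]$. It follows that $q<1$ eventually, and then

$$z(t)=\frac{\varphi}{\varphi+\tau}\,\omega(\xi)=\omega(-\log x_0(t))+o(1).$$

The cluster set of $z(t)$ is therefore $K$. $\square$

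**Remark 4.10.** The proofs of Theorems 4.3 and 4.4 use only that $x(t)$ minimizes $F_t$ and that $0\le\tau=O(\sqrt\sigma)$. For $\tau=0$, minimizers exist when $\sigma$ is small, by the first part of the proof of Proposition 3.1. So both theorems, and Corollary 4.8, also hold for the classical exterior penalty method

$$\min_x\ f(x)+\frac1\sigma\Big(\|h(x)\|^2+\sum_j\psi(c_j(x))\Big),\qquad\sigma\downarrow0,$$

with $\psi$ continued as in Section 2, the estimates (4), and any choice of minimizers.

## 5. CONCLUSIONS

The smooth penalty functions allowed in the multipliers embedding are not interchangeable. For admissible $\chi$, the multiplier estimates converge on the whole class $\mathcal C$ exactly when (B1) and (B2) hold. Among non-oscillating functions, this admits $e^{1/u}$ and $-ue^{1/u}$ and excludes every function that is flatter than all $e^{B/u}$.

With the two functions of [6], the selected multiplier balances entropy against curvature. With $\exp(-|u|^{-b})$, $b<1$, the curvature term disappears and the limit depends only on the set of multipliers. No admissible $\chi$ makes the primal curve converge on all of $\mathcal C$.

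These results concern convex programs and the branch on which the ball constraint is inactive. We have not treated non-convex programs, and we do not know whether Theorem 4.3 remains true for $C^2$ data when $\kappa>0$.
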